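# The Optimal Gradient Variance of Low-bitwidth Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized training (FQT) runs backpropagation on low-bitwidth hardware. Chen et al. showed that its gradient is unbiased, and bounded its variance through the noise of the individual quantizers. Their bound does not say how small the variance can be made. We determine the optimal worst-case variance over all $b$-bit number formats and all unbiased quantizers. For batch size $N$, depth $L$, and normalized networks that treat samples separately, its limit at large width is exactly $1/N_{\rm eff}$, where

$$N_{\rm eff}=\max\Big\{\sum_{i=1}^N(1-4^{-r_i})^L:\ r_i\ge0,\ \sum_i r_i\le bN\Big\}.$$

The formula has a phase transition near $\frac12\log_2(L\ln L)$ bits. Below it, quantization multiplies the variance by about $(\log_2L)/(2b)$ for large batches, while per-tensor and per-sample quantizers lose a factor exponential in $L$. Without the normalization, we prove an explicit bound for ordinary integer kernels that is logarithmic in the noise amplification of the network, where the earlier bound is linear. Its leading constant is optimal.

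## 1 Introduction

Low-bitwidth arithmetic reduces the time and energy needed to train deep networks. *Quantization-aware training* (QAT) quantizes only the forward pass. *Fully quantized training* (FQT) also quantizes the gradient at every layer, so that the backward pass can use the same cheap kernels.

Chen, Gai, Yao, Mahoney and Gonzalez [1] treat the FQT gradient $\hat\nabla$ as an estimator of the QAT gradient $\nabla$. They prove that it is unbiased, and their main theorem splits its variance into one term per quantizer. For the per-tensor quantizer with $B=2^b-1$ bins, in the notation of Section 2, the theorem gives

$$\mathrm{Var}[\hat\nabla]\le \mathrm{Var}[\nabla]+\frac{N}{4B^2}\sum_{l=1}^L D^{(l)}\,\mathbb E\Big[R(\hat G_l)^2\sum_{j\le l}\|\gamma^{(j,l)}\|_2^2\Big].\tag{1}$$

The right side contains the ranges of the *quantized* gradients $\hat G_l$, so it does not reveal how errors compound with depth. It also has no matching lower bound.

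Later work improved the quantizers. Xi et al. [2] split gradients into high and low bits and sample the resulting rows. Gao et al. [3] prune rows at random and give the survivors more bits. Both analyze the variance of one layer. Bakong et al. [4] extend the variance recursion to computational graphs and optimize each layer's sketch locally.

Lower bounds are known for compressing one vector [5], for one matrix product [6, 7], and for optimization with a compressed final gradient [8]. Wang and Mahoney [9] give matching risk bounds for stochastic rounding in a two-layer linear model. The accumulation of quantization error along a chain has been studied for distributed linear computation [10] and for the forward pass [11, 12]. To our knowledge, the smallest variance attainable by a $b$-bit backward pass through a deep network was not known, even in order of magnitude.

This paper determines it. Our contributions are as follows.

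1. We find the exact minimax variance of FQT for wide networks, at every batch size, depth and bitwidth (Theorem 1). The lower bound allows the quantizers to know the network, mix samples, and move bits between layers.
2. We show that the logarithmic loss remains for adaptive algorithms that are unbiased only in their final output (Theorem 2).
3. We replace (1) by a bound that involves only exact gradients, and reduce its linear dependence on the noise amplification to a logarithm, using the same integer kernels (Theorem 3). The quantizer is a variant of those in [2, 3]. The analysis across layers is new.
4. We show that the leading constant of this logarithm is optimal. We also show that the variance can be forced to grow exponentially if rows are quantized separately, or if layers may couple samples arbitrarily (Theorem 4).

## 2 Framework for Fully Quantized Training

Vectors are rows, and $\mathbf 1$ is the all-one vector. We write $\mathrm{Var}[X]=\mathbb E\|X-\mathbb EX\|_F^2$ and $R(X)=\max X-\min X$.

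### 2.1 Quantized Backpropagation

We use the model of [1]. The forward pass is deterministic, and layer $l\in\{1,\dots,L\}$ outputs an $N\times D^{(l)}$ matrix with one row per sample. Its Jacobians with respect to its input and its parameters are $J^{(l)}$ and $K^{(l)}$. Starting from the loss gradient $G_L$, QAT computes

$$\mathrm{vec}(G_{l-1})=\mathrm{vec}(G_l)J^{(l)},\qquad \mathrm{vec}(\nabla_{\Theta^{(l)}})=\mathrm{vec}(G_l)K^{(l)}.$$

FQT starts from $\hat G_L=G_L$, replaces $\hat G_l$ by a random quantized matrix $Q_l$, and computes

$$\mathrm{vec}(\hat G_{l-1})=\mathrm{vec}(Q_l)J^{(l)},\qquad \mathrm{vec}(\hat\nabla_{\Theta^{(l)}})=\mathrm{vec}(Q_l)K^{(l)}.$$

The vectors $\nabla$ and $\hat\nabla$ collect the parameter gradients of all layers. We call $\mathrm{Var}[\hat\nabla]/\mathrm{Var}[\nabla]$ the *variance ratio*.

Let $\mathcal F_l$ be generated by the batch and all choices made at layers $L,\dots,l$, so that $\mathcal F_{L+1}$ is generated by the batch alone. The quantizers are *unbiased* if $\mathbb E[Q_l\mid\mathcal F_{l+1}]=\hat G_l$ for every $l$.

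Put $J_{m,l}=J^{(m)}\cdots J^{(l+1)}$ and $\gamma^{(j,l)}=J_{l,j}K^{(j)}$. Let $\Gamma_l=[\gamma^{(1,l)},\dots,\gamma^{(l,l)},0,\dots,0]$. The errors $\varepsilon_l=\mathrm{vec}(Q_l-\hat G_l)$ of unbiased quantizers are martingale differences, and

$$\mathrm{vec}(\hat G_l-G_l)=\sum_{m>l}\varepsilon_mJ_{m,l},\qquad \hat\nabla-\nabla=\sum_l\varepsilon_l\Gamma_l.\tag{2}$$

The second identity gives the variance decomposition of [1].

### 2.2 Number Formats

Suppose that $D^{(l)}=D$ for all $l$. A *$b$-bit format* is any set $\mathcal Z$ of at most $2^{bNDL}$ tuples $(Z_1,\dots,Z_L)$ of real $N\times D$ matrices. Quantizers *use* this format if

$$Q_l=T_lZ_l+z_l^\top\mathbf 1,\qquad (Z_1,\dots,Z_L)\in\mathcal Z,\tag{3}$$

where $Z_l$, $T_l\in\mathbb R^{N\times N}$ and $z_l\in\mathbb R^N$ are chosen at layer $l$. The scale matrix $T_l$ and the zero points $z_l$ are stored in full precision at no charge.

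For integer $b$, the *integer format* lets each $Z_l$ range over $\{0,\dots,2^b-1\}^{N\times D}$. The per-tensor, per-sample and block Householder quantizers of [1] (PTQ, PSQ and BHQ) all use it. Floating-point encodings, vector quantizers, fixed feature rotations and layer-dependent precisions give other formats.

### 2.3 Classes of Networks

A *network* includes its parameter values, loss and data distribution. It is *separable* if the samples are i.i.d., the loss is the mean of the per-sample losses, and each layer applies the same map to every row separately. Then $\nabla=\frac1N\sum_iu_i$ with i.i.d. per-sample gradients $u_i$. Layer normalization and attention within a sample are allowed. Batch normalization is not.

A separable network is *normalized* if, for every single sample, the loss gradient has norm at most $1$ and the per-sample Jacobians satisfy

$$\|J^{(l)}\|_2\le1,\qquad \sum_{j\le l}\|\gamma^{(j,l)}\|_2^2\le1\qquad\text{for all }l.$$

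The second quantity is the weight that appears in (1). A normalized network has $\|u_i\|\le1$, and hence $\mathrm{Var}[\nabla]\le1/N$.

## 3 Theoretical Results

The results of this section are proved in Appendix B.

### 3.1 Optimal Variance

The format is fixed first, as it is in hardware. The quantizers may then be designed for the network with unlimited computation. The resulting minimax variance is

$$\mathcal V(N,D,L,b)=\inf_{b\text{-bit formats }\mathcal Z}\ \sup_{\substack{\text{normalized networks}\\ \text{of width }D}}\ \inf_{\substack{\text{unbiased quantizers}\\ \text{using }\mathcal Z}}\mathrm{Var}[\hat\nabla].$$

Define

$$\phi_L(r)=(1-4^{-r})^L,\qquad \Phi_{N,L}(\rho)=\max\Big\{\sum_{i=1}^N\phi_L(r_i):r_i\ge0,\ \sum_ir_i\le\rho\Big\}.$$

The hard instances have orthogonal hidden layers. Given $O_1,\dots,O_L\in SO(D)$, the *rotation network* is the linear network $H^{(l)}=H^{(l-1)}\Theta^{(l)}$ with

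$$\Theta^{(1)}=0,\qquad \Theta^{(l)}=O_{l-1}^\top O_l\quad(l\ge2).$$

A sample has input $\sigma e_j$ and label $y=-e_jO_L$, where $j\in\{1,\dots,D\}$ and $\sigma\in\{\pm1\}$ are independent and uniform. The loss of an output $h$ is $\frac12\|h-y\|^2$. This network is normalized, with $\mathrm{Var}[\nabla]=1/N$. Its weights are real numbers. Theorem 4 gives a version with 4-bit weights.

**Theorem 1 (Optimal variance).** *Let $N,L\ge1$ and $b>0$.*

*(a) Let $d=N+1$ and $D>3d$, and put*

$$\rho=\frac{bND+d^2\log_2(eD/d)}{D-3d}.\tag{4}$$

*For every $b$-bit format there is a rotation network on which all unbiased quantizers using that format satisfy*

$$\mathrm{Var}[\hat\nabla]\ge\frac{(1-N/D)^2}{\Phi_{N,L}(\rho)}.$$

*(b) With $N_{\rm eff}=\Phi_{N,L}(bN)$,*

$$\lim_{D\to\infty}\mathcal V(N,D,L,b)=\frac1{N_{\rm eff}}.$$

In the worst case, a $b$-bit batch of size $N$ is therefore worth exactly $N_{\rm eff}$ full-precision samples. The budget $\rho$ does not depend on $L$, so (a) applies at a fixed width to every depth.

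The lower bound has two steps. By (3), the rows of $Q_l$ lie in one of finitely many subspaces of dimension $N+1$. Unbiasedness forces the second moment of the output to be large whenever the product of the projectors onto these subspaces is small. We then find one network on which this product is small for all choices of subspaces simultaneously.

The maximum defining $N_{\rm eff}$ changes form at a critical bitwidth.

**Proposition 1 (Critical bitwidth).** *For $L\ge2$, let $x_L>0$ solve $e^x-1=Lx$. Put $b^*=x_L/\ln4$ and $c_L=b^*/\phi_L(b^*)$. Then $\Phi_{N,L}(\tau)\le\tau/c_L$ for all $\tau\ge0$, and*

$$N_{\rm eff}=N(1-4^{-b})^L\quad\text{if }b\ge b^*,\qquad \frac{bN}{c_L}-1\le N_{\rm eff}\le\frac{bN}{c_L}\quad\text{if }b\le b^*.$$

*Moreover, $c_L\ge b^*\ge\frac12\log_2L$. As $L\to\infty$,*

$$b^*=\tfrac12\log_2(L\ln L)+o(1),\qquad c_L=\tfrac12\log_2(eL\ln L)+o(1).$$

Above $b^*$, it is optimal to give every sample the same precision. Below $b^*$, it is optimal for large batches to keep a fraction $b/b^*$ of the samples, at $b^*$ bits each.

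### 3.2 Beyond Layerwise Unbiasedness

One might hope to do better with error feedback, repeated passes, or biases that cancel across layers. The next result limits all such methods when they reach the weights through integer products.

**Theorem 2 (Adaptive algorithms).** *Let $b\ge1$ be an integer, $L\ge3$ and $D>3(N+1)$. Consider a randomized algorithm that is given the input batch and $G_L$. For each $l\ge2$, it may request $z\,\Theta^{(l)\top}$ for $z=\mathbf 1$ and for at most $N$ further vectors $z\in\{0,\dots,2^b-1\}^D$. Requests may be adaptive and in any order, and the algorithm has no other access to the weights.*

*Suppose its output has expectation $\nabla$ for every batch and every rotation network. Then its worst-case variance ratio over rotation networks is at least*

$$(1-N/D)^2\,Nc_{L-1}/\rho,$$

*with $\rho$ as in (4). This tends to $c_{L-1}/b$ as $D\to\infty$.*

### 3.3 Case Study: One Hundred Layers

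For $L=100$ we have $b^*\approx4.67$ and $c_L\approx5.45$. The table shows variance ratios for large width and batch size. The first row is $(1-4^{-b})^{-L}$, which corresponds to an ideal $b$-bit vector quantizer on every row.

| $b$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Equal precision | $3.1\times10^{12}$ | 635 | 4.83 | 1.48 | 1.10 |
| Optimal, $N/N_{\rm eff}$ | 5.45 | 2.72 | 1.82 | 1.36 | 1.10 |

## 4 A Variance Reduced Integer Quantizer

The format that attains Theorem 1(b) has exponentially large codebooks. We now turn to the integer format, and allow arbitrary widths and Jacobian norms. The proofs are in Appendix C.

### 4.1 Digit-split Quantizer

Recall that PTQ divides the range of its input into equal bins, and rounds each entry independently and without bias to an endpoint of its bin.

Fix $1\le k\le N$, and let $n=\lfloor N/k\rfloor$ and $B_k=2^{kb}-1$. The *digit-split quantizer* (DSQ) works as follows.

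1. At layer $L$, draw a uniform set $S$ of $n$ samples. Multiply their rows by $N/n$ and set the other rows to zero.
2. At every layer, apply PTQ with $B_k$ bins to the rows in $S$.
3. Write the resulting integers in base $2^b$. This gives $kn\le N$ rows of $b$-bit digits, which form $Z_l$.

DSQ is unbiased and has the form (3). For $k=1$ it is PTQ. Exchanging rows for digits is the idea of [2, 3]. Here the set $S$ is drawn once for the whole pass, and $k$ is set by the theorem below.

Let $\bar D=\max_lD^{(l)}$, and let $a_{m,l}$ be the largest Euclidean norm of a column of $J_{m,l}$. Choose positive numbers $w_l\ge R(G_l)$, which may depend on the batch. Choose a constant $\lambda$ such that, on every batch,

$$\lambda\ge8e\ln(3N\bar D)\max_l\sum_{m>l}a_{m,l}^2\frac{w_m^2}{w_l^2},\qquad\text{and put}\qquad A=\frac14\sum_lw_l^2\sum_{j\le l}\|\gamma^{(j,l)}\|_F^2.$$

These quantities do not involve the quantized gradients.

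**Theorem 3 (Logarithmic variance bound).**

*(a) Suppose that $B_k>\sqrt\lambda$, and that either $k=1$ or the network is separable. Then DSQ satisfies*

$$\mathrm{Var}[\hat\nabla]\le\frac Nn\left(\mathrm{Var}[\nabla]+\frac{\mathbb EA}{(B_k-\sqrt\lambda)^2}\right).\tag{5}$$

*(b) For a separable network with $\mathrm{Var}[\nabla]>0$, define the noise amplification $\kappa=\max\{4,\lambda,\mathbb EA/\mathrm{Var}[\nabla]\}$. Take $k=\lceil(\log_2(\kappa\log_2\kappa)+4)/(2b)\rceil$. If $N\ge k^2$, then*

$$\mathrm{Var}[\hat\nabla]\le\left(\frac{\log_2\kappa+\log_2\log_2\kappa}{2b}+5\right)\mathrm{Var}[\nabla].\tag{6}$$

With $k=1$, part (a) is an explicit form of (1) for every network in the model of [1]. Exact ranges replace quantized ranges, and $\|\gamma\|_F^2$ replaces its upper bound $ND^{(l)}\|\gamma\|_2^2$. The price is that $B$ becomes $B-\sqrt\lambda$.

Part (b) holds at every bitwidth, including $b=1$. Since $\kappa$ enters through its logarithm, overestimating it by a fixed power costs only a constant factor.

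### 4.2 Optimality

**Theorem 4 (Sharpness).** *Fix an integer $b\ge1$. Let $L\to\infty$, with $N=\lceil\log_2^2L\rceil$ and $D=N^4$. For each statement below there are networks with $\kappa=L^{1+o(1)}$ on which it holds. All quantizers are unbiased and use the integer format.*

*(a) The network is separable, its weights lie in $\frac15\{-5,\dots,5\}$, and every choice of quantizers has variance ratio at least $(1-o(1))\frac{\log_2\kappa}{2b}$.*

*(b) The network is separable, and every choice of quantizers with diagonal $T_l$, including PTQ and PSQ, has variance ratio at least $(1-4^{-b})^{-(1-o(1))L}$.*

*(c) The network is not separable, and every choice of quantizers has variance ratio at least $(1-4^{-b})^{-(1-o(1))L}$.*

The condition $N\ge k^2$ holds here for large $L$. Thus (a) shows that the constant $1/(2b)$ in (6) cannot be lowered. On the networks in (b), DSQ reduces the variance ratio from $e^{\Omega(L)}$ to $O(\log L)$. Part (c) shows that separability cannot simply be dropped from (6).

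### 4.3 Computational Overhead

In a linear layer, DSQ computes the activation gradient by one integer product with at most $N$ rows. Recombining the digits takes $O(N\bar D)$ operations. The weight gradient takes $k$ integer products of inner dimension $n$, which are combined by $O(k\bar D^2)$ shifts and additions. DSQ therefore uses no more low-bitwidth multiplications than PTQ.

## 5 Conclusions

We determined the minimax variance of FQT for wide normalized networks. At a fixed bitwidth and for large batches, the unavoidable loss is logarithmic in depth. Integer kernels attain the optimal leading dependence on the noise amplification.

The lower bounds are worst-case statements, and they require $D>3(N+1)$. Some such condition is needed while $T_l$ is free, because for $N\ge D$ that matrix can hold the whole gradient. Larger batches with restricted $T_l$ remain open, as does the particular coupling created by batch normalization. We report no training experiments.

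## A Preliminary Knowledge

We use four published results.

**Hypercontractivity** [13, Ch. 9]. For independent uniform signs $\sigma_i$, real numbers $x,a_i$, and $p\ge2$,

$$\Big(\mathbb E\Big|x+\sum_ia_i\sigma_i\Big|^p\Big)^{2/p}\le x^2+(p-1)\sum_ia_i^2.$$

**Wilks' distribution** [14, §8.4]. Let $\theta_1,\dots,\theta_d$ be the principal angles between a fixed and a uniformly random $d$-dimensional subspace of $\mathbb R^D$, where $D\ge2d$. Then $\prod_i\sin^2\theta_i$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{D-d-i+1}2,\frac d2\big)$ variables, $i=1,\dots,d$.

**Horn's inequality** [15, §3.3]. For square matrices $A_l$, with singular values $s_i$ in decreasing order,

$$\sum_{i\le n}s_i(A_1\cdots A_L)^2\le\sum_{i\le n}\prod_ls_i(A_l)^2.$$

**Solovay–Kitaev theorem** [16]. Suppose a finite, inverse-closed subset of $SO(3)$ generates a dense subgroup. Then, for $\delta<1/2$, every element of $SO(3)$ is within $\delta$ in operator norm of a product of $O(\log^4(1/\delta))$ elements of the subset. The usual statement for $SU(2)$ transfers through the double cover.

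The next proposition combines sphere covering [17] with the convex-hull quantizer of [18].

**Proposition 2.** *Let $0<r'<r$. For all large $D$, there is a set $C$ of at most $2^{rD}$ unit vectors in $\mathbb R^D$ with the following property. Every $g\in\mathbb R^D$ has an unbiased estimator that is a multiple of an element of $C$ and has squared norm $\|g\|^2/(1-4^{-r'})$.*

*Proof.* Pick $r''\in(r',r)$. Put $\alpha=\sqrt{1-4^{-r'}}$, $\alpha''=\sqrt{1-4^{-r''}}$ and $\delta=\alpha''-\alpha$.

For a unit vector $x$, the cap $\{c:\langle x,c\rangle\ge\alpha''\}$ has measure $2^{-r''D+o(D)}$. Hence $\lfloor2^{rD}\rfloor$ independent uniform points miss it with probability at most $\exp(-2^{(r-r'')D+o(D)})$. A union bound over a $\delta$-net of size at most $(3/\delta)^D$ gives a set $C$ with $\max_{c\in C}\langle x,c\rangle\ge\alpha$ for every unit $x$.

The convex hull of $C$ therefore contains the ball of radius $\alpha$. For $g\ne0$, draw $c\in C$ with mean $\alpha g/\|g\|$ and return $\|g\|c/\alpha$. For $g=0$, return $0$. ∎

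**Proposition 3.** *Let $\xi_1,\xi_2,\dots$ be a finite adapted sequence of random vectors. Suppose that, given the past, the entries of $\xi_t$ are independent, centered, and bounded in absolute value by a number $\Delta_t$ determined by the past. Let $W_t$ be fixed matrices with $q$ columns, each of norm at most $a_t$. Then*

$$\mathbb E\Big\|\sum_t\xi_tW_t\Big\|_\infty^2\le2e\ln(3q)\sum_ta_t^2\,\mathbb E\Delta_t^2.$$

*Proof.* Let $p=2\ln(3q)\ge2$, so that $q^{2/p}\le e$. A centered variable in $[-\Delta,\Delta]$ is dominated in convex order by $\Delta$ times a uniform sign. Condition on the past, and let $x$ be the sum of the earlier terms. Jensen's inequality, hypercontractivity, and the triangle inequality in $\ell_{p/2}$ give

$$\mathbb E\|x+\xi_tW_t\|_p^2\le\Big(\sum_{j=1}^q\big(x_j^2+(p-1)a_t^2\Delta_t^2\big)^{p/2}\Big)^{2/p}\le\|x\|_p^2+e\,p\,a_t^2\Delta_t^2.$$

Iterate over $t$ and use $\|\cdot\|_\infty\le\|\cdot\|_p$. ∎

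## B Proofs

### B.1 Products of Projectors

**Lemma 1.** *Let $M_{L+1},M_L,\dots,M_1$ be a matrix martingale for a filtration $\mathcal F_{L+1}\subset\dots\subset\mathcal F_1$. Suppose that $M_{L+1}=aU$ is deterministic, where $a>0$ and $U$ has $n\ge1$ orthonormal rows. Let $P_l$ be $\mathcal F_l$-measurable orthogonal projectors with $M_lP_l=M_l$. Then*

$$\mathbb E\|M_1\|_F^2\cdot\mathbb E\|UP_{L+1}P_L\cdots P_1\|_F^2\ge(an)^2.$$

*Proof.* We have $M_lP_l=M_l$, and $P_{l+1},\dots,P_{L+1}$ are $\mathcal F_{l+1}$-measurable. Therefore

$$\mathbb E[M_lP_lP_{l+1}\cdots P_{L+1}\mid\mathcal F_{l+1}]=M_{l+1}P_{l+1}\cdots P_{L+1}.$$

By induction, $\mathbb E[M_1P_1\cdots P_{L+1}]=aU$. Taking the inner product with $U$ gives $an=\mathbb E\langle M_1,UP_{L+1}\cdots P_1\rangle$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $1\le n\le d$ and $D>3d$. Let $\mathcal E$ be a finite set of tuples $(E_1,\dots,E_{L+1})$ of $d$-dimensional subspaces of $\mathbb R^D$. Let $O_1,\dots,O_L$ be independent and uniform in $SO(D)$, and let $O_{L+1}=I$. For a tuple in $\mathcal E$, let $P_l$ be the orthogonal projector onto $E_lO_l^\top$.*

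*There is a function $\tau\ge0$ of $O_1,\dots,O_L$ with*

$$\mathbb E\tau\le\frac{L^{-1}\log_2|\mathcal E|+\frac12d^2\log_2(D/d)}{D-3d}\tag{7}$$

*such that, almost surely, for every tuple in $\mathcal E$ and every $U$ with at most $n$ orthonormal rows,*

$$\|UP_{L+1}\cdots P_1\|_F^2\le\Phi_{n,L}(\tau).$$

*Proof.* Fix a tuple. Let $\theta_{l,1}\le\dots\le\theta_{l,d}$ be the principal angles between the ranges of $P_{l+1}$ and $P_l$. Put $r_{l,i}=-\log_2\sin\theta_{l,i}$ and $\bar r_i=\frac1L\sum_{l=1}^Lr_{l,i}$. Define $\tau$ as the maximum of $\sum_{i\le d}\bar r_i$ over all tuples.

*The norm bound.* The $d$ largest squared singular values of $P_{l+1}P_l$ are $\cos^2\theta_{l,i}=1-4^{-r_{l,i}}$. Also,

$$P_{L+1}\cdots P_1=(P_{L+1}P_L)(P_LP_{L-1})\cdots(P_2P_1).$$

The left side of the claim is at most the sum of the $n$ largest squared singular values of this product. Horn's inequality and the concavity of $r\mapsto\ln(1-4^{-r})$ bound that sum by

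$$\sum_{i\le n}\prod_l(1-4^{-r_{l,i}})\le\sum_{i\le n}\phi_L(\bar r_i)\le\Phi_{n,L}(\tau).$$

*The expectation bound.* Let $s=(D-3d)/2$ and $\Lambda_l=\prod_i\sin^2\theta_{l,i}$. Given $O_{l+1},\dots,O_L$, the subspace $E_lO_l^\top$ is uniformly distributed. Put $\alpha_i=(D-d-i+1)/2$. By Wilks' distribution, the conditional expectation of $\Lambda_l^{-s}$ is

$$\prod_{i=1}^d\frac{\Gamma(\alpha_i+d/2)}{\Gamma(\alpha_i)}\cdot\frac{\Gamma(\alpha_i-s)}{\Gamma(\alpha_i-s+d/2)},$$

where $\Gamma(\cdot)$ is the gamma function. We have $\alpha_i+d/2\le D/2$ and $\alpha_i-s\ge(d+1)/2$. For $x\ge1$,

$$\ln(x-\tfrac12)\le(\ln\Gamma)'(x)\le\ln x.$$

So the first fraction is at most $(D/2)^{d/2}$, and the second is at most $(d/2)^{-d/2}$. The conditional expectation is thus at most $(D/d)^{d^2/2}$.

Multiply over $l$, sum over tuples, and use Jensen's inequality:

$$2^{2sL\,\mathbb E\tau}\le\mathbb E\,2^{2sL\tau}\le\sum_{\mathcal E}\mathbb E\prod_l\Lambda_l^{-s}\le|\mathcal E|\,(D/d)^{d^2L/2}.$$

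Taking logarithms gives (7). ∎

### B.2 Proof of Theorem 1

**Rotation networks.** Let sample $i$ have index $j_i$ and sign $\sigma_i$. Let $X$ have rows $\sigma_ie_{j_i}$, and let $U$ have rows $e_{j_i}$. All activations after the input vanish, so only $\Theta^{(1)}$ has a nonzero gradient, in both QAT and FQT. We have

$$G_l=\tfrac1NUO_l,\qquad \nabla=X^\top G_1,\qquad \hat\nabla=X^\top Q_1.$$

Per sample, $J^{(l)}$ is orthogonal for $l\ge2$, $\|\gamma^{(1,l)}\|_2=1$, and $\gamma^{(j,l)}=0$ for $j\ge2$. So the network is normalized. The per-sample gradient $\sigma e_j^\top e_jO_1$ has mean zero and norm one. Hence $\mathrm{Var}[\nabla]=1/N$, and an unbiased $\hat\nabla$ has $\mathrm{Var}[\hat\nabla]=\mathbb E\|\hat\nabla\|_F^2$.

Let $\mathcal I$ be the set of samples whose index occurs exactly once in the batch. A subscript $\mathcal I$ selects the corresponding rows. Then $U_{\mathcal I}$ has orthonormal rows, and

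$$\|X^\top Q_1\|_F^2\ge\|(Q_1)_{\mathcal I}\|_F^2,\qquad \mathbb E|\mathcal I|=N(1-1/D)^{N-1}\ge N(1-N/D).\tag{8}$$

**Part (a).** For each matrix $Z$, fix a $d$-dimensional subspace $E(Z)$ that contains $\mathbf 1$ and the rows of $Z$. Let $\mathcal E$ consist of the tuples $(E(Z_1),\dots,E(Z_L),E_{L+1})$, where $(Z_1,\dots,Z_L)\in\mathcal Z$ and $E_{L+1}$ is a coordinate subspace of dimension $d$. Then

$$|\mathcal E|\le2^{bNDL}(eD/d)^d.$$

Since $d\le d^2/2$, (7) gives $\mathbb E\tau\le\rho$. Apply Lemma 2 with $n=N$, and fix rotations for which $\tau\le\rho$. They depend only on the format.

Take any unbiased quantizers using $\mathcal Z$, and condition on the batch. Put

$$M_{L+1}=U_{\mathcal I}/N,\qquad M_l=(Q_l)_{\mathcal I}\,O_l^\top\quad(1\le l\le L).$$

We have $\hat G_L=UO_L/N$ and $\hat G_l=Q_{l+1}O_{l+1}^\top O_l$ for $l<L$. Unbiasedness therefore makes $M_{L+1},\dots,M_1$ a martingale.

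By (3), the rows of $M_l$ lie in $E(Z_l)O_l^\top$, which is $\mathcal F_l$-measurable. Choose $E_{L+1}$ to contain the rows of $U$. Lemma 2 covers all tuples at once, so it covers the random tuple chosen by the quantizers. Lemma 1 then gives

$$\mathbb E\big[\|(Q_1)_{\mathcal I}\|_F^2\mid\text{batch}\big]\ge\frac{(|\mathcal I|/N)^2}{\Phi_{N,L}(\rho)}.$$

Average over the batch, using (8) and Jensen's inequality.

**Part (b).** The function $\Phi_{N,L}$ is continuous, and $\rho\to bN$ as $D\to\infty$. So (a) gives $\liminf\mathcal V\ge1/N_{\rm eff}$.

For the upper bound, let $r_1,\dots,r_N$ attain $N_{\rm eff}$, and fix $\eta\in(0,1)$. Put

$$r_i'=(1-\eta)r_i,\qquad t_i=\phi_L(r_i'),\qquad t=\sum_it_i.$$

Let $C_i$ be given by Proposition 2 for the pair $r_i'<r_i$. If $r_i=0$, let $C_i=\{0\}$. Let row $i$ of each $Z_l$ range over $C_i$. This is a $b$-bit format.

Suppose that one sample is backpropagated with the quantizer of $C_i$ at every layer, where $r_i>0$. Let $u$ and $\hat u$ be its exact and quantized parameter gradients, and put $1+\omega=(1-4^{-r_i'})^{-1}$. By normalization, the input to the quantizer at layer $l$ has squared norm at most $(1+\omega)^{L-l}$. Its error therefore has second moment at most $\omega(1+\omega)^{L-l}$. Since $\|\Gamma_l\|_2\le1$ per sample, (2) gives

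$$\mathbb E\|\hat u\|^2\le\|u\|^2+\sum_{l=1}^L\omega(1+\omega)^{L-l}\le(1+\omega)^L=1/t_i.$$

At layer $L$, draw a uniform permutation $\pi$ of the samples. Multiply row $i$ of $G_L$ by $Nt_{\pi(i)}/t$, a factor with mean one. Quantize this sample with $C_{\pi(i)}$ at every layer, independently of the other samples. These quantizers are unbiased, and they satisfy (3) with $T_l$ a scaled permutation matrix. The output is

$$\hat\nabla=\sum_i\frac{t_{\pi(i)}}{t}\,\hat u_i,$$

where terms with zero weight are omitted. Given $\pi$, the terms are independent, and their sum has mean $\mathbb Eu_1$ for every $\pi$. Hence

$$\mathrm{Var}[\hat\nabla]\le\sum_{i:\,t_i>0}\frac{t_i^2}{t^2}\cdot\frac1{t_i}=\frac1t.$$

For large $D$ this holds on every normalized network. Letting $\eta\to0$ completes the proof. ∎

### B.3 Proof of Proposition 1

Put $x=r\ln4$. Then $r\phi_L'(r)/\phi_L(r)=Lx/(e^x-1)$, which decreases from $L$ to $0$. So $\phi_L(r)/r$ is largest at $r=b^*$. This gives $\phi_L(r)\le r/c_L$, and hence $\Phi_{N,L}(\tau)\le\tau/c_L$.

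Since $(e^x-1)/x\le e^x$, we have $x_L\ge\ln L$. Thus $c_L\ge b^*\ge\frac12\log_2L$.

The second derivative of $\phi_L$ has the sign of $Le^{-x}-1$, so $\phi_L$ is concave on $[b^*,\infty)$. The line $r/c_L$ is tangent to $\phi_L$ at $b^*$. The function equal to this line on $[0,b^*]$ and to $\phi_L$ afterwards is therefore an increasing concave majorant of $\phi_L$.

If $b\ge b^*$, Jensen's inequality gives $N_{\rm eff}\le N\phi_L(b)$, with equality at $r_i=b$. If $b\le b^*$, assigning $b^*$ bits to $\lfloor bN/b^*\rfloor$ samples gives $N_{\rm eff}\ge bN/c_L-1$.

Finally, $x_L=\ln(1+Lx_L)$ implies $x_L=\ln L+\ln\ln L+o(1)$. Also,

$$1/\phi_L(b^*)=\big(1+1/(Lx_L)\big)^L=1+1/x_L+O(x_L^{-2}).$$

So $c_L=(x_L+1+o(1))/\ln4$, which gives both asymptotic formulas. ∎

### B.4 Proof of Theorem 2

We use the standard method of hiding a uniformly random rotation from matrix-vector queries; see, for example, [19].

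Draw $O_1,\dots,O_L$ independently and uniformly, and put $W_l=\Theta^{(l)\top}=O_l^\top O_{l-1}$. Then $O_L,W_L,\dots,W_2$ are independent and uniform. Condition on the indices and signs of the batch.

Let $Z_l$ list the vectors other than $\mathbf 1$ requested at layer $l$, padded with zero rows. Let $\Pi_l$ be the projector onto $E(Z_l)$. Let $\mathcal T$ consist of $O_L$, the algorithm's randomness, all requests and answers, and the matrices $\Pi_lW_l$, which we reveal at the end.

Each request is determined by the information revealed before it, and its answer concerns only one $W_l$. By induction on the requests, the $W_l$ are independent given $\mathcal T$, and each is uniform among the rotations with the revealed action on $E(Z_l)$. The rotations that fix $E(Z_l)$ pointwise have mean $\Pi_l$, because $D-d\ge2$. Hence $\mathbb E[W_l\mid\mathcal T]=\Pi_lW_l$. With $P_l=O_l\Pi_lO_l^\top$, we obtain

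$$\mathbb E[G_1\mid\mathcal T]=\tfrac1NUO_L\Pi_LW_L\cdots\Pi_2W_2=\tfrac1NUP_L\cdots P_2O_1.$$

Apply Lemma 2 with depth $L-1$ to $O_2,\dots,O_L$, using the tuples of B.2 for the integer format. Since $UP_{L+1}=U$, Proposition 1 gives

$$\mathbb E\big\|\mathbb E[(G_1)_{\mathcal I}\mid\mathcal T]\big\|_F^2\le\frac{\mathbb E\,\Phi_{N,L-1}(\tau)}{N^2}\le\frac{\rho}{N^2c_{L-1}}.$$

For $i\in\mathcal I$, take row $j_i$ of the algorithm's estimate of $\nabla_{\Theta^{(1)}}$ and multiply it by $\sigma_i$. Call the resulting matrix $F$. It is $\mathcal T$-measurable, and its mean given the network is $(G_1)_{\mathcal I}$. We may assume that its second moment is finite, since otherwise the claim is immediate. Then

$$\frac{|\mathcal I|}{N^2}=\mathbb E\langle F,(G_1)_{\mathcal I}\rangle=\mathbb E\big\langle F,\mathbb E[(G_1)_{\mathcal I}\mid\mathcal T]\big\rangle.$$

The Cauchy–Schwarz inequality gives $\mathbb E\|F\|_F^2\ge(|\mathcal I|/N)^2c_{L-1}/\rho$. Average over the batch using (8), and divide by $\mathrm{Var}[\nabla]=1/N$. The claimed bound holds on average over rotation networks, and hence in the worst case. ∎

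## C Variance of Integer Quantizers

### C.1 Proof of Theorem 3

**Part (a).** Condition on the batch and on $S$, and restrict all gradients to the rows in $S$. If $k=1$, these are all the rows. Otherwise, separability makes the matrices $J_{m,l}$ block diagonal, so the other rows stay zero. In both cases, the restricted Jacobians have column norms at most $a_{m,l}$. PTQ is positively homogeneous, so we may omit the factor $N/n$ and restore it at the end.

Let $R_l=(\mathbb ER(\hat G_l)^2)^{1/2}$. This is finite, because there are finitely many rounding outcomes. Given the past, the entries of $\varepsilon_m$ are independent and centered. They are bounded by $\Delta_m=R(\hat G_m)/B_k$ and have variance at most $\Delta_m^2/4$. By (2),

$$R(\hat G_l)\le w_l+2\Big\|\sum_{m>l}\varepsilon_mJ_{m,l}\Big\|_\infty.$$

Minkowski's inequality and Proposition 3 give

$$R_l\le w_l+\frac1{B_k}\Big(8e\ln(3N\bar D)\sum_{m>l}a_{m,l}^2R_m^2\Big)^{1/2}.$$

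Thus $\mu=\max_lR_l/w_l$ satisfies $\mu\le1+\mu\sqrt\lambda/B_k$. It follows that

$$\frac{R_l}{B_k}\le\frac{w_l}{B_k-\sqrt\lambda}.$$

Let $\Gamma_{l,S}$ consist of the rows of $\Gamma_l$ that belong to samples in $S$. Using (2) and restoring the factor $N/n$, we get

$$\mathrm{Var}[\hat\nabla\mid\text{batch},S]\le\frac{N^2}{n^2}\sum_l\frac{w_l^2\,\|\Gamma_{l,S}\|_F^2}{4(B_k-\sqrt\lambda)^2}.$$

The mean of $\|\Gamma_{l,S}\|_F^2$ over $S$ is $\frac nN\|\Gamma_l\|_F^2$. This gives the second term of (5).

If $k=1$, the conditional mean of $\hat\nabla$ is $\nabla$. In the separable case it is $\frac1n\sum_{i\in S}u_i$. In both cases its variance is $\frac Nn\mathrm{Var}[\nabla]$. The law of total variance proves (5).

**Part (b).** Let $t=\log_2\kappa\ge2$. The choice of $k$ gives $2^{kb}\ge4\sqrt{\kappa t}$, so $B_k-\sqrt\lambda\ge2\sqrt{\kappa t}$. Since $N\ge k^2$, we have $n\ge k$ and $N/n<k(n+1)/n\le k+1$. By (5), the variance ratio is at most $(k+1)\big(1+\frac1{4t}\big)$. Finally,

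$$k+1\le\frac{t+\log_2t}{2b}+4\le t+4\le3t.$$

So $(k+1)/(4t)<1$, and (6) follows. ∎

### C.2 Proof of Theorem 4

Every network below has $\mathrm{Var}[\nabla]=1/N$, $\|G_l\|_F=N^{-1/2}$, $a_{m,l}=1$ and $\|\Gamma_l\|_F^2=ND$. Take $w_l=2N^{-1/2}$ and $\lambda=8eL\ln(3ND)$. Then $A=LD$, so $\kappa=L^{1+o(1)}$.

**Part (a).** Let $\mathcal G$ consist of the identity and the rotations by $\pm\arccos(3/5)$ in coordinate planes. Their entries lie in $\frac15\{-5,\dots,5\}$. The angle is an irrational multiple of $\pi$, because twice its cosine, $6/5$, is not an algebraic integer. So in each coordinate copy of $SO(3)$, the elements of $\mathcal G$ generate a dense subgroup.

Every element of $SO(D)$ is a product of at most $D^2$ coordinate-plane rotations. Apply the Solovay–Kitaev theorem to each factor. This shows that every element of $SO(D)$ is within $L^{-2}$ of a product of exactly $h$ elements of $\mathcal G$, where

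$$h=O\big(D^2\log^4(DL)\big)=L^{o(1)}.$$

Let $L'=\lfloor L/(2h)\rfloor=L^{1-o(1)}$. Choose $L'$ rotations as in B.2, for the integer format at depth $L'$. Approximate them by such products $\tilde O_1,\dots,\tilde O_{L'}$. Each projector in Lemma 2 moves by at most $2L^{-2}$ in operator norm, so their product moves by at most $2/L$. For every tuple, the perturbed projectors therefore satisfy

$$\|U_{\mathcal I}P_{L'+1}\cdots P_1\|_F\le\sqrt{\rho/c_{L'}}+2\sqrt N/L.$$

Mark the layers $l_t=1+2h(t-1)$ for $t=1,\dots,L'$. Each $\tilde O_t^\top\tilde O_{t+1}$ is a product of $2h$ elements of $\mathcal G$. Use these as the weights of layers $l_t+1,\dots,l_{t+1}$, and use identity weights above layer $l_{L'}$. This defines a rotation network with $O_{l_t}=\tilde O_t$.

The martingale of B.2 remains a martingale when it is observed only at its start and at the marked layers. Lemma 1 and (8) show that the variance ratio is at least

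$$\frac{N(1-N/D)^2}{\big(\sqrt{\rho/c_{L'}}+2\sqrt N/L\big)^2}.$$

Here $\rho=(1+o(1))bN$ and $c_{L'}=(\frac12+o(1))\log_2L$. This proves (a).

**Part (b).** If $T_l$ is diagonal, each row of $Q_l$ lies in the span of $\mathbf 1$ and one vector from $\{0,\dots,2^b-1\}^D$. Apply Lemma 2 with $n=1$ and $d=2$. For each $l\le L$, use at most $2^{bD}$ planes, one containing each such span. For $E_{L+1}$, use at most $D$ planes, one containing each $e_j$. We obtain a rotation network with

$$\tau\le\frac{bD+3\log_2D}{D-6}=b+o(1).$$

Apply Lemma 1 to each row separately. Given the batch, each row of $Q_1$ has second moment at least $N^{-2}/\phi_L(b+o(1))$. By (8), the variance ratio is at least $(1-N/D)/\phi_L(b+o(1))$. This proves (b).

**Part (c).** Keep the inputs, the loss and $\Theta^{(1)}=0$, and use the labels $-e_j$. For $l\ge2$, let

$$\mathrm{vec}(H^{(l)})=\mathrm{vec}(H^{(l-1)})\,O_{l-1}^\top O_l,\qquad O_l\in SO(ND),\quad O_L=I.$$

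Then $\mathrm{vec}(G_l)=\mathrm{vec}(U)O_l/N$. The signs $\sigma_i$ are independent of $G_1$. So $\nabla=X^\top G_1$ has mean zero and variance $\mathbb E\|G_1\|_F^2=1/N$.

For fixed $Z_l$, the vectors $\mathrm{vec}(Q_l)$ allowed by (3) lie in a subspace of dimension $d'=N(N+1)$. Apply Lemma 2 in $\mathbb R^{ND}$, with $n=1$, subspace dimension $d'$ and depth $L-1$. At the top, use one subspace containing each of the $D^N$ possible values of $\mathrm{vec}(U)$. Since $D=N^4$, we obtain rotations with

$$\tau\le\frac{bND+N\log_2D+\frac12d'^2\log_2(ND/d')}{ND-3d'}=b+o(1).$$

Given the batch, the sequence

$$\mathrm{vec}(G_L),\ \mathrm{vec}(Q_{L-1})O_{L-1}^\top,\ \dots,\ \mathrm{vec}(Q_1)O_1^\top$$

is a martingale whose first term has norm $N^{-1/2}$. Lemma 1 gives

$$\mathbb E\big[\|Q_1\|_F^2\mid\text{batch}\big]\ge\frac1{N\,\phi_{L-1}(b+o(1))}.$$

With probability at least $1-N^2/D$, the indices $j_i$ are distinct, and then $\|\hat\nabla\|_F=\|Q_1\|_F$. The variance ratio is therefore at least $(1-N^2/D)/\phi_{L-1}(b+o(1))$. This proves (c). ∎
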